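\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathsf E}
\newcommand{\HH}{\mathsf H}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}}

\title{The lifetime of clamped states in strongly coupled FitzHugh--Nagumo networks: an Eyring--Kramers law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ bistable FitzHugh--Nagumo neurons with all-to-all electrical coupling of strength $J$ and independent voltage noises of fixed intensity. The network starts at one rest state, and we study the time $\tau$ at which it switches to the other. We assume that, for a single neuron, the cheapest escape path is unique, non-degenerate, and ends at a saddle connected to both rest states; we verify this when the adaptation is weak. For all $J$ above a constant independent of $n$, we prove that $K_Je^{-nV_J}\tau$ converges in law to a standard exponential variable as $n\to\infty$, uniformly in $J$, for some positive constants $K_J$ and $V_J$. This is an Eyring--Kramers law for a mean-field system that is non-reversible, has degenerate noise, and has no known invariant density. As $J\to\infty$, the prefactor $K_J$ converges to a constant given by a Fredholm determinant, and $V_J=V_\infty+V_1/J+o(1/J)$ with an explicit $V_1$. In the joint limit, a single neuron with averaged noise therefore gives the correct switching rate when $J\gg n$ and, if $V_1\neq0$, only then. The proof reduces the network exactly to a scalar equation with memory and counts switches by Rice's formula.
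\end{abstract}

\section{Introduction}
Electrical synapses pull the voltages of connected neurons towards each other. When they are strong and the cells are bistable, a whole population can stay near one rest state in spite of the noise received by each cell. Following Qui\~ninao and Touboul~\cite{QT}, we say that it is \emph{clamped}. A finite network remains clamped only for a finite time. Our purpose is to compute the rate at which it switches, up to a factor $1+o(1)$.

We study the FitzHugh--Nagumo network
\begin{equation}\label{eq:net}
\begin{cases}
\displaystyle dv^i_t=\Big(-N(v^i_t)-x^i_t+\frac Jn\sum_{j=1}^n(v^j_t-v^i_t)\Big)dt+\sigma\,dW^i_t,\\
dx^i_t=(bv^i_t-ax^i_t)\,dt,
\end{cases}
\end{equation}
where $N(v)=v(v-\lambda)(v-1)-I_{ext}$, $a,\sigma>0$, $b\ge0$, and the $W^i$ are independent Brownian motions. Its limit as $n\to\infty$ is a McKean--Vlasov equation~\cite{BFFT,MQT}. In~\cite{QT}, the solutions of this equation were shown to concentrate as $J\to\infty$, and the point of concentration was formally identified as a solution of the single-neuron equation. Quantitative results of this kind were later proved in~\cite{BF,BB}. The authors of~\cite{QT} noted that a finite bistable network should switch randomly between its two attractors. They also asked whether the limits $n\to\infty$ and $J\to\infty$ commute. Switching takes a time exponential in $n$, so it is invisible in the mean-field equation and very sensitive to the way in which the two limits are taken. For bistable units without adaptation, Ishii and Kori~\cite{IK} recently derived a formal reduced model in which the dispersion of the units shifts the drift of their mean, and hence the escape time.

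Large deviation theory addresses the exponential order of such times, both for small noise~\cite{FW} and for large populations~\cite{DG}. Sharp asymptotics are known as Eyring--Kramers laws. They have been proved for gradient systems~\cite{BEGK}, including some whose dimension diverges~\cite{BBM,BG}. The closest result is that of Bashiri and Menz~\cite{BM}, who treat the gradient analogue of~\eqref{eq:net} at strong interaction and low temperature. Non-reversible diffusions with a Gibbs invariant measure are treated in~\cite{LMS,LS}. Without this structure, the prefactor in fixed dimension was derived formally in~\cite{MS,BR}; see also the recent preprint~\cite{NG}. For $b>0$, the system~\eqref{eq:net} is non-reversible, its noise is degenerate, and its invariant density is unknown. Moreover, its dimension diverges while the noise on each neuron stays of order one. We are not aware of a sharp switching rate for interacting diffusions in this situation.

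We prove that the rate is $(1+o(1))K_Je^{-nV_J}$, uniformly in $J\ge J_0$, under a uniqueness and non-degeneracy assumption on the optimal escape path of \emph{one} neuron. We work in the space of noises and never use an invariant measure. A switch turns out to occur when a certain Gaussian process, a filtered average of the noises, has a local maximum above a threshold. This threshold is a smooth function of the empirical law of the remaining noise, and Rice's formula turns the rate into a Laplace integral for independent variables. Several ingredients have a history. Gaussian asymptotics beyond a curved threshold go back to~\cite{Br}, and zero modes of optimal paths are discussed in~\cite{SGG}. Tilting followed by a second-order expansion is the method of~\cite{Bo,BAB}.

Section~\ref{sec:model} states the assumptions and the results. Section~\ref{sec:red} reduces the network to a scalar equation and establishes a priori bounds. Section~\ref{sec:thr} constructs the threshold. Section~\ref{sec:n} proves the Eyring--Kramers law. Section~\ref{sec:J} identifies its constants at large coupling and verifies the assumptions for small $b$.

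\section{The bistable FitzHugh--Nagumo network}\label{sec:model}
\subsection{Setting, model and definitions}
We write $\la\cdot,\cdot\ra$ and $\|\cdot\|_2$ for the scalar product and the norm of $L^2(\R)$. All our assumptions concern the controlled neuron
\begin{equation}\label{eq:ctrl}
\alpha'+N(\alpha)+\beta=\sigma h,\qquad \beta'=b\alpha-a\beta .
\end{equation}
For solutions on the whole line with at most polynomial growth, $\beta=\KK\alpha$, where $\KK=b(\partial_t+a)^{-1}$.

\medskip\noindent\textbf{(H1)} For $h=0$, the system~\eqref{eq:ctrl} has two hyperbolic sinks $P_-,P_+$ and a hyperbolic saddle $P_s$. One branch of the unstable manifold of $P_s$ tends to $P_-$, and the other to $P_+$.
\medskip

For $h\in L^2(\R)$, exactly one solution of~\eqref{eq:ctrl} tends to $P_-$ as $t\to-\infty$. We call $h$ \emph{escaping} if this solution does not tend to $P_-$ as $t\to+\infty$. The \emph{action} of $h$ is $\frac12\|h\|_2^2$. The infimum $V_\infty$ of the actions of escaping controls is positive, and it is attained (Lemma~\ref{lem:comp}).

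\medskip\noindent\textbf{(H2)} The minimizer $p$ is unique up to translation in time, and its trajectory $(\alpha_*,\beta_*)$ tends to $P_s$.
\medskip

Let $L=\partial_t+N'(\alpha_*)+\KK$. Varying $\alpha_*$ by test functions gives $L^*p=0$, so $p$ is smooth and decays exponentially with all its derivatives. The variational equation along a path from a sink to a saddle has exponential dichotomies on both half-lines, has no non-zero bounded solution, and has index $-1$~\cite{Pa}. Hence $L\varphi=h$ has a bounded solution if and only if $\la p,h\ra=0$, and this solution $L^{-1}h$ is unique. The second variation of the action is the operator $1+\HH$ on $p^\perp$, where
\[
\la h,\HH h\ra=\sigma\int_\R p\,N''(\alpha_*)\,(L^{-1}h)^2\,dt .
\]
The operator $\HH$ is of trace class, being an absolutely convergent integral of operators of rank one. Minimality gives $1+\HH\ge0$, and translation invariance gives $(1+\HH)p'=0$.

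\medskip\noindent\textbf{(H3)} The kernel of $1+\HH$ is spanned by $p'$.
\medskip

These assumptions do not depend on $\sigma$. We start every neuron of~\eqref{eq:net} at $P_-$ and fix a closed ball $B_+$ centered at $P_+$ and contained in its basin. The \emph{switching time} is
\[
\tau=\inf\Big\{t\ge0:\ \frac1n\sum_{i=1}^n(v^i_t,x^i_t)\in B_+\Big\}.
\]
We allow $J=\infty$, which means a single neuron with noise intensity $\sigma/\sqrt n$.

\subsection{Summary of the main results}
Our first result gives the sharp switching rate at fixed coupling.

\begin{theo}\label{th:main}
Assume {\rm(H1)--(H3)} and let $\sigma>0$. There exist $J_0<\infty$ and positive constants $K_J,V_J$, for $J\in[J_0,\infty]$, such that
\[
\lim_{n\to\infty}\ \sup_{J\in[J_0,\infty]}\ \sup_{t\ge0}\ \Big|\PP\big(K_Je^{-nV_J}\tau>t\big)-e^{-t}\Big|=0 .
\]
\end{theo}

The barrier $V_J$ is the value of a variational problem over laws of the noise of one neuron (Proposition~\ref{prop:Q}), and $K_J$ is given by~\eqref{eq:K}. Our second result describes these constants at large coupling.

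\begin{theo}\label{th:J}
Under the same assumptions, as $J\to\infty$,
\[
V_J=V_\infty+\frac{V_1}{J}+o\Big(\frac1J\Big),\qquad V_1=\frac\sigma4\int_\R p\,N''(\alpha_*)\,dt,
\]
and
\[
K_J\longrightarrow K_\infty=\frac{\|p'\|_2}{2\pi\|p\|_2}\ \det\Big((1+\HH)\big|_{\{p,p'\}^\perp}\Big)^{-1/2}.
\]
\end{theo}

Since Theorem~\ref{th:main} is uniform in $J$, the double limit follows at once.

\begin{cor}
Assume {\rm(H1)--(H3)} and let $n,J\to\infty$. Then $n^{-1}\log\tau\to V_\infty$ in probability. If $n/J\to\theta\in[0,\infty)$, then $K_\infty e^{-nV_\infty}\tau$ converges in law to an exponential variable of rate $e^{-\theta V_1}$. If $n/J\to\infty$, it tends in probability to $0$ when $V_1<0$, and to $\infty$ when $V_1>0$.
\end{cor}

Thus the two limits commute on the logarithmic scale, whereas for $V_1\ne0$ the lifetime itself has a crossover at $J\asymp n$. The last statement provides non-reversible networks to which all of this applies.

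\begin{prop}\label{prop:b}
Let $a>0$ and suppose that $N$ has three simple real zeros. For all sufficiently small $b\ge0$, assumptions {\rm(H1)--(H3)} hold, with either sink as $P_-$, and $V_1<0$.
\end{prop}

\section{Scalar reduction and uniform bounds}\label{sec:red}
Throughout, $T=(\log n)^2$, and $A\lesssim B$ means $A\le CB$ with $C$ independent of $n$ and $J$. The proof uses small constants $\delta\gg\delta_1\gg\delta_2\gg c$, chosen in this order. We then take $J_0$ large, and finally $n$ large independently of $J$. A constant $C$ that multiplies one of the small constants does not depend on it.

Fix $\kappa>0$ such that $5\kappa$ is smaller than $1$, than $a$, and than the moduli of the real parts of the eigenvalues at $P_-$ and $P_s$. A \emph{weight} is a positive function $\omega$ with $|(\log\omega)'|\le\kappa$. For a continuous function $\varphi$, and for the derivative $r$ of a continuous function, set
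\[
\|\varphi\|_\omega=\sup_t\omega(t)|\varphi(t)|,\qquad [r]_\omega=\sup_{t-1\le t'\le t}\omega(t)\Big|\int_{t'}^tr\Big| .
\]
We write $[r]$ when $\omega=1$, and $[r]_I$ for its restriction to an interval $I$. We write $\|\varphi\|_{(t)}$ and $[r]_{(t)}$ for the norms on $(-\infty,t]$ with weight $e^{-\kappa(t-\cdot)}$. Note that
\[
\sup_t\omega(t)\|\varphi\|_{(t)}=\|\varphi\|_\omega,\quad [\varphi']_\omega\lesssim\|\varphi\|_\omega,\quad [r]\le\|r\|_2,\quad \|(\partial_t+1)^{-1}r\|_\omega\lesssim[r]_\omega .
\]
A forcing $r$ in~\eqref{eq:ctrl} becomes a bounded forcing of size $O([r])$ once $(\partial_t+1)^{-1}r$ is subtracted from $\alpha$. We use this whenever we treat such an $r$ as a small perturbation of~\eqref{eq:ctrl}.

\subsection{The response of one neuron}
\begin{lem}\label{lem:N}
Let $J$ be large and let $y$ be continuous with polynomial growth. There is a unique function $\NN=\NN(y)$ with polynomial growth such that
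\begin{equation}\label{eq:N}
J^{-1}\NN'+\NN=N(v)+\KK v,\qquad v=y-J^{-1}\NN .
\end{equation}
It depends causally on $y$, and $\|v\|_{(t)}\lesssim1+\|y\|_{(t)}$. For $j=1,2,3$,
\begin{equation}\label{eq:DN}
\big|D^j\NN(y)[\varphi_1,\dots,\varphi_j](t)\big|\lesssim\min\big(J^{1/2},1+\|y\|_{(t)}\big)^{3-j}\prod_{k=1}^j\|\varphi_k\|_{(t)} .
\end{equation}
\end{lem}

\begin{proof}
With $u=v-y$ and $x=\KK v$, the equation reads $u'=-Ju-N(y+u)-x$, $x'=b(y+u)-ax$. For large $J$ it contracts the form $bu^2+x^2$ exponentially (or $u^2$, if $b=0$ and so $x=0$). This gives existence, uniqueness and smooth dependence. Since $N(y+u)$ has the sign of $u$ when $|u|>|y|+C$, the maximum principle gives $\|u\|_{(t)}\le\|y\|_{(t)}+C+CJ^{-1}\|v\|_{(t)}$. This proves the bound on $v$.

Let $R=(\partial_t+J+N'(v)+\KK)^{-1}$. We have $J+N'(v)\gtrsim J+v^2$. By the maximum principle again, $|Rf(t)|\lesssim A$ whenever $|f(t')|\le A(J+v(t')^2)e^{4\kappa(t-t')}$ for $t'\le t$. Put $\dot v_k=\varphi_k-J^{-1}D\NN[\varphi_k]$. Differentiating~\eqref{eq:N} gives
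\begin{gather*}
D\NN[\varphi_1]=JR\big(N'(v)\varphi_1+\KK\varphi_1\big),\qquad D^2\NN[\varphi_1,\varphi_2]=JR\big(N''(v)\dot v_1\dot v_2\big),\\
D^3\NN[\varphi_1,\varphi_2,\varphi_3]=JR\Big(6\dot v_1\dot v_2\dot v_3-J^{-1}\sum_{\rm cyclic}N''(v)\,\dot v_1\,D^2\NN[\varphi_2,\varphi_3]\Big).
\end{gather*}
For $k=0,1,2$ we have $J(1+|v|)^k/(J+v^2)\lesssim\min(J^{1/2},1+|v|)^k$. This gives~\eqref{eq:DN} for $j=1$, hence $|\dot v_k(t)|\lesssim\|\varphi_k\|_{(t)}$, and then~\eqref{eq:DN} for $j=2$ and $j=3$.
\end{proof}

A \emph{noise} $\xi$ is the derivative of a continuous function on $\R$ with polynomial growth. We associate with it the Ornstein--Uhlenbeck path $\zeta=\sigma(\partial_t+J)^{-1}\xi$. Let $\gamma$ be the law of white noise. An \emph{ensemble} $\mu$ is either the empirical law of $n$ noises, or a law with finite relative entropy $H(\mu|\gamma)$. We denote averages by $\E_\mu$, or by $\E_n$ in the empirical case, and set
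\[
\bar\xi=\E_\mu\xi,\qquad\bar\zeta=\E_\mu\zeta,\qquad\zeta^\circ=\zeta-\bar\zeta,\qquad\Phi_\mu(z)=\E_\mu\NN(z+\zeta^\circ).
\]
We call $\mu$ \emph{concentrated} if $\sup_t\E_\mu\|\zeta^\circ\|_{(t)}^2\le J^{-3/4}$. For $J=\infty$ we put $\zeta=0$ and $\NN=N+\KK$.

\begin{lem}\label{lem:close}
Fix $M$. If $\mu$ is concentrated and $\|z\|_\infty\le M$, then for $j=0,1,2$ and $\|\varphi_k\|_{(t)}\le1$,
\[
\big|D^j\Phi_\mu(z)[\varphi_1,\dots,\varphi_j](t)\big|\lesssim1,\qquad
\Big[D^j(\Phi_\mu-N-\KK)(z)[\varphi_1,\dots,\varphi_j]\Big]_{[t-1,t]}\lesssim J^{-1/4}.
\]
The hypotheses are needed only up to time $t$.
\end{lem}

\begin{proof}
For bounded $z$, the functions $D^j\NN(z)$ are bounded. By~\eqref{eq:N}, they differ from $D^j(N+\KK)(z)$ by $O(J^{-1})$ plus the derivative of a function of size $O(J^{-1})$. Put $u=\|\zeta^\circ\|_{(t)}$. By~\eqref{eq:DN}, replacing $z$ by $z+\zeta^\circ$ changes $D^j\NN$ by $O(u+J^{1/2}u^2)$. The average of this quantity is $O(J^{-1/4})$.
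\end{proof}

\subsection{The scalar equation}
Extend the network to $t<0$ by its rest state, with zero noise, and let $(\alpha,\beta)$ be its mean. Put $y_i=v^i+(\partial_t+J)^{-1}(N(v^i)+x^i)$, so that $v^i=y_i-J^{-1}\NN(y_i)$. By~\eqref{eq:net}, $(\partial_t+J)y_i=J\alpha+\sigma\xi_i$. Hence $y_i=z+\zeta_i^\circ$, where $z=\E_ny_i$. Averaging gives the exact equations
\begin{equation}\label{eq:z}
z'+\Phi_\mu(z)=\sigma\bar\xi,\qquad\alpha=z-J^{-1}\Phi_\mu(z),\qquad\beta=\KK\alpha,
\end{equation}
where $\mu$ is the empirical law of the noises. The map $\Phi_\mu$ depends only on the differences $\xi_i-\bar\xi$, which are independent of $\bar\xi$.

From now on the $\xi_i$ are independent white noises on the whole line, and the network is driven by $\xi_i\mathbf 1_{t\ge0}$. We call an interval $I$ \emph{regular} if $\sup_{t\in I}\E_n\|\zeta^\circ\|^2_{(t)}\le\frac14J^{-3/4}$ and
\begin{equation}\label{eq:reg}
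\bar\xi=h+r\ \text{ on }I,\qquad\tfrac12\|h\|_{L^2(I)}^2\le V_\infty+c,\qquad[r]_I\le c .
\end{equation}
A \emph{window} is an interval $[j-2T^2,j+2T^2]$ with $j\in\mathbb Z$.

\begin{lem}\label{lem:reg}
Given $c>0$, for $J$ and $n$ large, a window is regular with probability at least $1-e^{-n(V_\infty+c/2)}$.
\end{lem}

\begin{proof}
The variable $(\sum_i\sup_{t\in[k,k+1]}\|\zeta_i\|_{(t)}^2)^{1/2}$ has mean $O((n\log J/J)^{1/2})$. Its Lipschitz constant in the Cameron--Martin norm is $O(J^{-1/2})$. By Gaussian concentration, the first condition fails with probability $O(T^2e^{-nJ^{1/4}/C})$.

For~\eqref{eq:reg}, let $h$ be the average of $\bar\xi$ on each cell of a grid of mesh $\eps$. Then $n\|h\|^2_{L^2(I)}$ is a $\chi^2$ variable with $O(T^2/\eps)$ degrees of freedom. It exceeds $2n(V_\infty+c)$ with probability $e^{-n(V_\infty+c)+o(n)}$. On each cell the primitive of $r$ is $n^{-1/2}$ times a Brownian bridge. So $[r]_I>c$ has probability $O(T^2\eps^{-1}e^{-nc^2/(2\eps)})$, and it suffices to fix $\eps$ small.
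\end{proof}

Switching the noises off outside $[t_0,t_1]$ replaces $\|\zeta^\circ\|_{(t)}$ by at most $2\|\zeta^\circ\|_{(t\wedge t_1)}$, and by $0$ for $t<t_0$. So the ensemble driving the network is concentrated as long as all windows have been regular. During that time,
\begin{equation}\label{eq:apriori}
|z|\le M_0,\qquad\big[\alpha'+N(\alpha)+\beta-\sigma\bar\xi\big]\lesssim J^{-1/4},\qquad|\alpha-z|\lesssim J^{-1},
\end{equation}
where $M_0$ depends only on the parameters. Indeed, as long as $|z|\le M_0+1$, Lemma~\ref{lem:close} shows that $(z,\KK z)$ solves a small perturbation of~\eqref{eq:ctrl}, with action at most $V_\infty+1$ on each unit interval. The energy estimate for $b\alpha^2+\beta^2$ (for $\alpha^2$ if $b=0$) then gives $|z|\le M_0$. The other two bounds follow from~\eqref{eq:z} and Lemma~\ref{lem:close}.

\subsection{Escape requires the optimal noise}
Let $B_-$ be a small closed sublevel set of a quadratic Lyapunov function at $P_-$. Let $\frac12B_-$ be the concentric ellipse of half its size. Both are forward invariant under small forcing.

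\begin{lem}\label{lem:comp}
Assume {\rm(H1)}. Let $(\alpha_k,\beta_k)$ solve~\eqref{eq:ctrl} on a bounded interval $I_k$ with right-hand side $\sigma h_k+r_k$. Suppose that $[r_k]\to0$, that $\limsup\frac12\|h_k\|^2_{L^2(I_k)}\le V_\infty$, and that the initial points tend to $P_-$. Suppose also that the paths either meet $B_+$, or stay outside $B_-$ on intervals whose lengths diverge. Then, after translation and along a subsequence, $h_k\mathbf 1_{I_k}$ converges in $L^2$ to an escaping control of action $V_\infty$.
\end{lem}

\begin{proof}
The paths are uniformly bounded. An \emph{excursion} runs from an exit from $B_-$ to the next visit to $\frac12B_-$, or to the end of $I_k$. Crossing from $\frac12B_-$ to $\partial B_-$ costs a fixed action, so the number of excursions is bounded. After extraction, this number is constant and each duration is either bounded or divergent. Place the origin of time at the start of the first excursion that meets $B_+$ or has divergent duration.

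After a further extraction, $h_k\mathbf 1_{I_k}\rightharpoonup h$ and the paths converge locally uniformly. The limit path either starts from $P_-$ at a finite time, or lies in $B_-$ at all negative times outside a set of finite measure. Since $h\in L^2$, in both cases it is the solution issued from $P_-$ at $-\infty$. If the duration diverges, this solution avoids the interior of $\frac12B_-$ for $t>0$, so $h$ is escaping. Otherwise it meets $B_+$ at some time $t_1$, so $h\mathbf 1_{t<t_1}$ is escaping. In either case the escaping control has action at least $V_\infty$. It therefore equals $h$, and the convergence is strong.
\end{proof}

The trajectory of an escaping control eventually stays outside $B_-$. Applying the lemma to a minimizing sequence shows that $V_\infty$ is attained.

\section{The switching threshold}\label{sec:thr}
Fix $e\in C_c^\infty(\R)$ such that
\[
\|e\|_2=1,\qquad s_*:=\la p,e\ra>0,\qquad\la p,e'\ra=0,\qquad\la p',e'\ra>0 .
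\]
A small translate of an $H^2$ approximation of $p/\|p\|_2$ will do. Let $\Pi$ be the orthogonal projection onto $\{e,e'\}^\perp$, which extends to noises. Put $h_*=\Pi p$, so that $p=h_*+s_*e$. Since $\la p,e\ra\ne0$, the operator $\LL(\varphi,s)=L\varphi-\sigma se$ is invertible. By the exponential dichotomies and the choice of $\kappa$,
\begin{equation}\label{eq:inv}
\|\varphi\|_\omega+|s|\lesssim[\LL(\varphi,s)]_\omega ,
\end{equation}
uniformly over weights with $\omega(0)=1$.

\subsection{Existence and convexity}
We call an ensemble \emph{admissible} if it is concentrated and $[\Pi\bar\xi-h_*]\le\delta_1$. The \emph{tube} is the set of continuous $z$ with $\|z-\alpha_*\|_\infty\le\delta$. We look for the amplitude $s$ along $e$ that keeps the network in the tube forever:
\begin{equation}\label{eq:thr}
z'+\Phi_\mu(z)=\sigma(\Pi\bar\xi+se).
\end{equation}

\begin{lem}\label{lem:thr}
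For admissible $\mu$, equation~\eqref{eq:thr} has a unique solution $(z_\mu,s(\mu))$ with $z_\mu$ in the tube, and
\[
\|z_\mu-\alpha_*\|_\infty+|s(\mu)-s_*|\lesssim[\Pi\bar\xi-h_*]+J^{-1/4}.
\]
The linearization $\LL_\mu$ of~\eqref{eq:thr} at this solution is invertible and satisfies~\eqref{eq:inv}. If $z$ lies in the tube and $(z,s)$ satisfies~\eqref{eq:thr} up to a residual $r$, then
\begin{equation}\label{eq:stab}
\|z-z_\mu\|_\omega+|s-s(\mu)|\lesssim[r]_\omega .
\end{equation}
\end{lem}

\begin{proof}
Write the equation as $\LL(z-\alpha_*,s-s_*)+E(z)=0$. By Lemma~\ref{lem:close}, $[E(\alpha_*)]\lesssim[\Pi\bar\xi-h_*]+J^{-1/4}$. On the tube, $E$ has Lipschitz constant $O(\delta+J^{-1/4})$ from $\|\cdot\|_\omega$ to $[\cdot]_\omega$, for every weight. All the claims follow from~\eqref{eq:inv} and the contraction principle.
\end{proof}

Set $F(\mu)=\frac12s(\mu)^2$. For $J=\infty$ the threshold depends only on $\bar\xi$. We then write it $s_\infty(\bar\xi)$, and put
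\[
\Psi(h)=\tfrac12\|h\|_2^2+\tfrac12s_\infty(h)^2 .
\]
For $n$ noises $\xi=(\xi_i)$, let $\mu_n$ be the empirical law of the \emph{truncated} noises $\xi_i\mathbf 1_{[-T,T]}$. Let $\CC$ be the set of $\xi$ for which $\mu_n$ is admissible, and write $s=s(\mu_n)$ on $\CC$. The set $\CC$ is convex. Neither $\CC$ nor $s$ depends on $\la\bar\xi,e\ra$ or $\la\bar\xi,e'\ra$. For $h=(h_i)$ we write $|h|^2=\sum_i\|h_i\|_2^2$.

\begin{lem}\label{lem:conv}
There is $c_*\in(0,\frac12)$ such that, for $\delta_1$ small and $J$ large:
\begin{enumerate}
\item[\rm(i)] $\Psi(h)\ge V_\infty+\frac{c_*}2\|h-h_*\|_2^2$ whenever $\|h-h_*\|_2\le\delta_1$;
\item[\rm(ii)] on $\CC$, the second derivative of $nF(\mu_n)$ in a direction $h$ is at least $-(1-c_*)|h|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $J=\infty$ and differentiate~\eqref{eq:thr} twice at $h_*$, in a direction $k\in\{e,e'\}^\perp$. With $\tilde k=k+\dot se$, we get $L\dot z=\sigma\tilde k$ and $L\ddot z+N''(\alpha_*)\dot z^2=\sigma\ddot se$. Pairing with $p$ gives $\la p,\tilde k\ra=0$ and $s_*\ddot s=\la\tilde k,\HH\tilde k\ra$. Hence
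\begin{equation}\label{eq:hess}
\Psi(h_*)=V_\infty,\qquad D\Psi(h_*)=0,\qquad D^2\Psi(h_*)[k,k]=\la\tilde k,(1+\HH)\tilde k\ra .
\end{equation}
The vector $\tilde k$ lies in $\{p,e'\}^\perp$, which does not contain $p'$, and $\|\tilde k\|_2\ge\|k\|_2$. By (H3) and the compactness of $\HH$, we obtain $D^2\Psi(h_*)\ge2c_*$ for some $c_*\in(0,\frac12)$. This holds on all of $L^2$, since $s_\infty$ is constant along $e$ and $e'$. Continuity of $D^2\Psi$ gives (i).

For (ii), we may assume that the $h_i$ are supported in $[-T,T]$ and that $|h|^2=n$. The variations $\eta_i$ of the $\zeta_i^\circ$ satisfy $\E_n\|\eta_i\|_\infty^2\lesssim J^{-1}$. Differentiating~\eqref{eq:thr} gives
\[
\LL_{\mu_n}(\dot z,\dot s)=\sigma\Pi\bar h-\E_nD\NN[\eta_i],\qquad\LL_{\mu_n}(\ddot z,\ddot s)=-\E_nD^2\NN[\dot z+\eta_i,\dot z+\eta_i].
\]
By~\eqref{eq:DN} and the Cauchy--Schwarz inequality,
\[
\E_n|D\NN[\eta_i]|\lesssim\E_n\big(1+J^{1/2}\|\zeta_i^\circ\|_{(t)}\big)\|\eta_i\|_\infty\lesssim J^{-3/8}.
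\]
So $\|\dot z\|_\infty+|\dot s|\lesssim1$. In the same way, the terms containing $\eta_i$ in the second equation are $O(J^{-1/2})$. By Lemmas~\ref{lem:close} and~\ref{lem:thr}, $(s,\dot s,\ddot s)$ is therefore within $O(\delta_1+J^{-1/4})$ of the value computed above for $k=\Pi\bar h$. Since $\|k\|_2\le1$,
\[
\dot s^2+s\ddot s\ge-(1-2c_*)-O(\delta_1+J^{-1/4})\ge-(1-c_*).\qedhere
\]
\end{proof}

\subsection{The threshold decides the outcome}
In the next lemma, time is translated so that the network has been running since before $-T$.

\begin{lem}\label{lem:dich}
Suppose that $\xi\in\CC$, that $\la\bar\xi,e'\ra=0$, and that $\Delta=\la\bar\xi,e\ra-s$ satisfies $n^{-2}\le|\Delta|\le\delta_1$. Suppose that the ensemble driving the network is concentrated and~\eqref{eq:apriori} holds up to time $T$, and that $(\alpha,\beta)$ visits $B_-$ during $[-T,-3T/4]$.

If $\Delta>0$, then $(\alpha,\beta)$ enters $B_+$ before time $C\log n$. If $\Delta<0$, then during $[-3T/4,T]$ it avoids $B_+$, and it lies in $B_-$ whenever $|t|\ge C\log n$.
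\end{lem}

\begin{proof}
Let $A_s$ be the Jacobian at $P_s$ and $\lambda_u$ its positive eigenvalue. On $\R^2$ we use the unstable and stable coordinates $(D_u,D_s)$ of $A_s$, with the maximum norm. Let $d_0$ solve $Ld_0=\sigma e$ and vanish near $-\infty$. It is unbounded because $\la p,e\ra\ne0$, so $D_0=(d_0,\KK d_0)$ grows exponentially along the unstable direction. Before choosing $\delta$, fix $T_0>0$ to the right of the support of $e$. Take it so large that $\|D_0\|_{(T_0)}\le\frac32|D_{0,u}(T_0)|$ and that the optimal path is very close to $P_s$ after $T_0$.

We have $[\bar\xi-p]_{[-T,T]}\lesssim\delta_1$. By~\eqref{eq:apriori} and the visit to $B_-$, the mean stays in $B_-$ until a bounded negative time. Moreover, for each fixed $T_1$, it stays within $C(T_1)\delta_1$ of the optimal path on $[-2T/3,T_1]$. Thus the first exit time $t_e>-2T/3$ of $z$ from the tube is as large as we wish if $\delta_1$ is small.

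Let $\tilde z$ equal $z$ after $-T/2$ and $\alpha_*$ before $-T/2-1$, with linear interpolation between the two functions. Put $d=\tilde z-z_{\mu_n}$. Subtract~\eqref{eq:thr} from~\eqref{eq:z} and use Lemmas~\ref{lem:N} and~\ref{lem:close}. For $0\le t\le t_e\wedge T$ we get
\[
Ld=\sigma\Delta e+r,\qquad[r]_{(t)}\lesssim(\delta+J^{-1/4})\|d\|_{(t)}+e^{-\kappa T/2}.
\]
The last term accounts for the modification of $z$ and the truncation of the noise, and it is $o(|\Delta|)$. Since $L$ is invertible on $(-\infty,T_0]$, it follows that $\|d-\Delta d_0\|_{(T_0)}\le C(T_0)\delta|\Delta|$.

Put $D=(d-(\partial_t+1)^{-1}r,\KK d)$. For small $\delta$, the number $D_u(T_0)$ is comparable to $\Delta D_{0,u}(T_0)$ and has the same sign. Moreover, at $t=T_0$,
\begin{equation}\label{eq:cone}
\|D\|_{(t)}<2|D_u(t)| .
\end{equation}
As long as~\eqref{eq:cone} holds and $t\le t_e\wedge T$, we have $|D'-A_sD|\le\frac14\lambda_u|D_u|$, by our choices of $T_0$ and $\delta$. Then $|D_u|'\ge\frac34\lambda_u|D_u|$ and $|D_s|'\le\frac14\lambda_u|D_u|$, so~\eqref{eq:cone} persists. Since $|D|\lesssim\delta$ in the tube, $t_e\lesssim\log n$.

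At time $t_e$, the size of $D$ is comparable to $\delta$, and $(z_{\mu_n},\KK z_{\mu_n})$ is much closer than $\delta$ to $P_s$. So the mean lies in a fixed compact part of a cone around one unstable branch, away from the stable manifold. By (H1), this set is contained in the basin of the corresponding sink. The remaining forcing is small, so the mean reaches a small neighborhood of that sink in bounded time and stays there.

The branch is determined by the sign of $\Delta$. To identify it, apply the same argument with $J=\infty$ to the control $p+\Delta e$. For small $\Delta<0$ this control has action less than $V_\infty$, so it does not escape. Hence $\Delta<0$ leads to $P_-$. Finally, by minimality and (H2), the optimal path does not enter the basin of $P_+$. So $B_+$ is avoided when $\Delta<0$.
\end{proof}

\section{The large network limit}\label{sec:n}
With $g=z-\bar\zeta$, equation~\eqref{eq:thr} becomes linear in the ensemble:
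\begin{equation}\label{eq:g}
g'+\E_\mu\Gamma(g;\xi)=\sigma se,\qquad\Gamma(g;\xi)=\NN(g+\zeta)+\zeta'-\sigma\Pi\xi .
\end{equation}
Its linearization in $(g,s)$ is still $\LL_\mu$.

\subsection{The optimal law of the noise}
Let $\gamma_*$ be the law of white noise shifted by $h_*$, and let $\mathcal P=\{\mu:H(\mu|\gamma_*)\le\delta_1^2/2\}$. For $\mu\in\mathcal P$, the entropy inequality gives
\[
\|\bar\xi-h_*\|_2^2\le2H(\mu|\gamma_*),\qquad\sup_t\E_\mu\|\zeta\|_{(t)}^2\lesssim J^{-1}\log J .
\]
So $\mu$ is admissible. For $Q\in\mathcal P$, let $(g_Q,s_Q)$ be the solution of~\eqref{eq:g}, and define
\[
\Gamma_j(\xi)=D_g^j\Gamma(g_Q;\xi)-\E_QD_g^j\Gamma(g_Q;\cdot),\qquad(g_1,s_1)(\xi)=-\LL_Q^{-1}\Gamma_0(\xi).
\]
The inverse is taken in a weighted space.

\begin{prop}\label{prop:Q}
The functional $\mathcal F(\mu)=H(\mu|\gamma)+F(\mu)$ has a minimizer $Q$ in $\mathcal P$. Put $V_J=\mathcal F(Q)$ and $f=s_Qs_1$. Then
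\[
H(Q|\gamma_*)+|V_J-V_\infty|\lesssim J^{-1/4},\qquad dQ=e^{H(Q|\gamma)-f}\,d\gamma,\qquad|D^2f[h,h]|\lesssim J^{-1/2}\|h\|_2^2 .
\]
Moreover, $dQ/d\gamma$ is bounded in $L^2(\gamma)$, uniformly in $J$.
\end{prop}

\begin{proof}
The densities of a minimizing sequence $\mu_k$ are uniformly integrable. Along a subsequence they converge weakly in $L^1$ to the density of some $Q\in\mathcal P$. For fixed finite $J$, the map $\NN$ has linear growth by Lemma~\ref{lem:N}; for $J=\infty$ it does not involve the noise. The entropy bound then shows that the averages $\E_{\mu_k}\NN(g_Q+\zeta)(t)$ converge pointwise and boundedly. The mean noises converge weakly in $L^2$. So the residual of $(g_Q,s_Q)$ in the equation for $\mu_k$ tends to $0$ in $[\cdot]_\omega$ with $\omega=e^{-\kappa|t|}$. By~\eqref{eq:stab}, $F(\mu_k)\to F(Q)$. Since the entropy is lower semicontinuous, $Q$ is a minimizer.

By Lemma~\ref{lem:close} and~\eqref{eq:stab}, $s(\mu)=s_\infty(\bar\xi)+O(J^{-1/4})$. Also
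\[
H(\mu|\gamma)=H(\mu|\gamma_*)+\tfrac12\|\bar\xi\|_2^2-\tfrac12\|\bar\xi-h_*\|_2^2 .
\]
Lemma~\ref{lem:conv}(i) now gives $\mathcal F(\mu)\ge V_\infty+c_*H(\mu|\gamma_*)-CJ^{-1/4}$ on $\mathcal P$, while $\mathcal F(\gamma_*)=V_\infty+O(J^{-1/4})$. This proves the first estimate.

Consequently $(1-\eps)Q+\eps\mu$ belongs to $\mathcal P$ for every $\mu$ of finite entropy and all small $\eps>0$. By~\eqref{eq:g} and the implicit function theorem, the derivative of $F$ along this segment at $\eps=0$ is $\E_\mu f$. Convexity of the entropy gives $H(\mu|\gamma)+\E_\mu f\ge H(Q|\gamma)$, with equality at $\mu=Q$ because $\E_Qf=0$. The formula for $Q$ follows from the Gibbs variational principle.

The only nonlinear term of $\Gamma$ in $\xi$ is $\NN(g_Q+\zeta)$. A shift $h$ changes $\zeta$ by $O(J^{-1/2}\|h\|_2)$ uniformly in time, so~\eqref{eq:DN} gives the bound on $D^2f$. Finally, $|f|+\|Df\|\le C$ on a set of $\gamma$-measure at least $\frac12$. If $d$ is the Cameron--Martin distance to this set, then $|f|\lesssim1+d+J^{-1/2}d^2$. Gaussian concentration gives the $L^2$ bound.
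\end{proof}

We shall use the following consequence of the bound on $D^2f$. If $Q^{\otimes n}(\mathcal A)\ge\frac12$ and $d$ is the Cameron--Martin distance to $\mathcal A$, then
\begin{equation}\label{eq:conc}
Q^{\otimes n}(d>C+u)\le\exp\big(-(1-CJ^{-1/2})u^2/2\big),\qquad u>0 .
\end{equation}
This is the Bakry--\'Emery criterion followed by Herbst's argument~\cite{Le}. It passes to Wiener space by conditioning $f$ on finitely many coordinates, which preserves the Hessian bound.

\subsection{Sharp Laplace asymptotics}
For an admissible ensemble, put
\[
A(\mu)=\frac{s(\mu)\|e'\|_2^2-\la\Pi\bar\xi,e''\ra}{2\pi\,s(\mu)\|e'\|_2}.
\]
The numerator is $\la p',e'\ra+O(\delta_1)$, so $A$ lies between two positive constants.

\begin{prop}\label{prop:lap}
There are constants $K_J$, bounded above and away from $0$, such that for independent white noises
\[
Z_{n,J}:=\EE\big[\mathbf 1_\CC\,A(\mu_n)\,e^{-nF(\mu_n)}\big]=(1+o(1))K_Je^{-nV_J},
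\]
uniformly in $J\in[J_0,\infty]$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:Q},
\[
e^{nV_J}Z_{n,J}=\int_\CC A(\mu_n)\,e^{Y_n}\,dQ^{\otimes n},\qquad Y_n=\sum_if(\xi_i)-n\big(F(\mu_n)-F(Q)\big).
\]
We work under $Q^{\otimes n}$, and all estimates in probability are uniform in $J$. Gaussian moment bounds hold under $Q$, because its density is bounded in $L^2$.

\step{Step 1 (Second-order expansion)}
For a random function $U$, write $U=\OO(\eps)$ if, for every $q<\infty$, the $L^q$ norm of $U(t)$ is at most $C_q\eps(1+|t|)^{C_q}$. We use two facts.

First, if $[r]_{[t-1,t]}=\OO(\eps)$, then $(\varphi,s)=\LL_Q^{-1}r$ satisfies $\|\varphi\|_{(t)}+|s|=\OO(\eps)$. This is~\eqref{eq:inv} with the weights $(1+\kappa|t|/m)^{-m}$.

Second, consider a function of $j$ noises that is centered in each argument and is $\OO(1)$, also when some arguments coincide. Its average over all $j$-tuples of indices is $\OO(n^{-j/2})$. Indeed, in the expansion of an even moment, every term containing an unrepeated index vanishes.

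Define
\[
(g_2,s_2)(\xi,\tilde\xi)=-\LL_Q^{-1}\Big(\Gamma_1(\xi)[g_1(\tilde\xi)]+\tfrac12(\E_QD_g^2\Gamma)[g_1(\xi),g_1(\tilde\xi)]\Big),
\]
and let $(\hat g_j,\hat s_j)$ be the average of $(g_j,s_j)$ over all $j$-tuples. The two facts and Lemma~\ref{lem:N} give $\|\hat g_j\|_{(t)}+|\hat s_j|=\OO(n^{-j/2})$. For the part of $\Gamma_0$ that is linear in $\xi$, we also use Kolmogorov's criterion: the increments of $W$ and $\zeta$ over a time $t\le1$ have $L^q$ norm $O(t^{1/2})$, uniformly in $J$.

These moment bounds and a union bound over $O(T)$ unit intervals give $Q^{\otimes n}(\CC)\to1$. They also show that $\hat g_1+\hat g_2$ tends to $0$ in probability, uniformly on $[-T-1,T+1]$.

Insert $(g_Q+\hat g_1+\hat g_2,\ s_Q+\hat s_1+\hat s_2)$ into~\eqref{eq:g} for the untruncated noises. By Taylor's formula and~\eqref{eq:DN}, the residual is
\[
\E_n\Gamma_1[\hat g_2]+\tfrac12\E_n\Gamma_2[\hat g_1,\hat g_1]+\E_nD_g^2\Gamma[\hat g_1+\tfrac12\hat g_2,\hat g_2]+O\big(\|\hat g_1+\hat g_2\|_{(t)}^3\big)=\OO(n^{-3/2}).
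\]
For the first two terms we used the second fact with $j=3$.

Now truncate the noises, and cut $\hat g_1+\hat g_2$ off smoothly between $|t|=T$ and $|t|=T+1$. With probability tending to one, the corresponding $z$ lies in the tube. By Lemma~\ref{lem:N}, the residual changes near time $t$ by $e^{-\kappa(T-|t|)_+}\OO(1)$, in the norm $[\cdot]_{[t-1,t]}$. With the weight $\omega=e^{-\kappa|t|/2}$, this change is smaller than any power of $n^{-1}$. Let $(g,s)$ be the exact solution of~\eqref{eq:g} for $\mu_n$. Then~\eqref{eq:stab} yields
\begin{equation}\label{eq:exp}
s=s_Q+\hat s_1+\hat s_2+O_P(n^{-3/2}),\qquad\|g-g_Q\|_\omega=O_P(n^{-1/2}).
\end{equation}
Hence $A(\mu_n)=A(Q)+o_P(1)$, and
\[
Y_n=\frac1n\sum_{i,j}k(\xi_i,\xi_j)+o_P(1),
\]
where $k$ is the symmetrization of $-s_Qs_2-\frac12s_1\otimes s_1$.

\step{Step 2 (Limit law)}
The kernel $k$ is centered in each argument. Its moments, on and off the diagonal, are bounded uniformly in $J$. Write $k=\sum_m\nu_m\phi_m\otimes\phi_m$ in $L^2(Q^{\otimes2})$, with orthonormal $\phi_m$. For independent standard Gaussian variables $\chi_m$, set
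\[
Y^J=\E_Qk(\xi,\xi)+\sum_m\nu_m(\chi_m^2-1).
\]
We claim that $\EE\psi(Y_n)-\EE\psi(Y^J)\to0$ uniformly in $J$, for $\psi\in C_b^3$. The diagonal terms obey the law of large numbers. In the off-diagonal sum, replace the vectors $(\phi_m(\xi_i))_m$ one at a time by standard Gaussian vectors, which have the same mean and covariance. The sum is affine in each vector. By Rosenthal's inequality, the part that contains a given vector has third absolute moment $O(n^{-3/2})$. Lindeberg's argument thus gives a total error $O(n^{-1/2})$. Finally, the Gaussian off-diagonal sum is within $O(n^{-1/2})$ in $L^2$ of a copy of $\sum_m\nu_m(\chi_m^2-1)$.

\step{Step 3 (Gradient bound)}
We show that $|\nabla Y_n|=O_P(1)$ in the Cameron--Martin norm. Let $|h|^2=n$ and $\eta_i=\sigma(\partial_t+J)^{-1}h_i$, and let $(\dot g,\dot s)$ be the derivative of $(g,s)$ in the direction $h$. The proof of Lemma~\ref{lem:conv} gives $\|\dot g\|_\infty+|\dot s|\lesssim1$. By the differentiated equation, $\dot g'$ is the sum of a bounded function and an $L^2$ function, both of norm $O(1)$. So $\dot g$ is bounded in the Hilbert space $\mathcal H=H^1(e^{-\kappa|t|}dt)$.

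Up to truncation errors, which are negligible uniformly in $h$ as in Step~1, the differentiated equation reads
\[
\LL_Q(\dot g,\dot s)=-\E_nD_\xi\Gamma(g_Q;\xi_i)[h_i]-\E_n\big(D\NN(g+\zeta_i)-D\NN(g_Q+\zeta_i)\big)[\dot g+\eta_i]-\E_n\Gamma_1[\dot g].
\]
Apply to it the functional $\ell$ that gives the scalar component of $\LL_Q^{-1}$. This functional is bounded for the weight $e^{-\kappa|t|}$.
\begin{itemize}
\item The first term contributes exactly $\E_nDs_1(\xi_i)[h_i]$.
\item The second contributes $O_P(n^{-1/2})$, by~\eqref{eq:DN}, \eqref{eq:exp} and the Cauchy--Schwarz inequality.
\item The space $\mathcal H$ embeds in the supremum norm with weight $e^{-\kappa|t|/2}$. So the functionals $\ell\circ\Gamma_1(\xi_i)$ are independent centered elements of $\mathcal H^*$ with bounded second moments. Their average has norm $O_P(n^{-1/2})$, which bounds the third term.
\end{itemize}
Therefore, uniformly in $h$,
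\[
DY_n[h]=n\big(s_Q\,\E_nDs_1(\xi_i)[h_i]-s\dot s\big)=O_P(n^{1/2})=O_P(|h|).
\]

\step{Step 4 (Uniform integrability)}
By Steps 1--3, there is a constant $C$ such that the set $\mathcal A=\{\xi\in\CC:|Y_n|+|\nabla Y_n|\le C\}$ has probability at least $\frac12$. By Lemma~\ref{lem:conv}(ii) and Proposition~\ref{prop:Q}, we have $D^2Y_n\le1-c_*/2$ on $\CC$. Since $\CC$ is convex, Taylor's formula gives
\[
Y_n\le C+Cd+\tfrac12(1-c_*/2)d^2\quad\text{on }\CC,
\]
where $d$ is the distance to $\mathcal A$. By~\eqref{eq:conc}, the variables $\mathbf 1_\CC e^{Y_n}$ are bounded in $L^{1+c_*/4}$, uniformly in $n$ and $J$. By Fatou's lemma, so are the $e^{Y^J}$. The proposition follows from Step~2, with
\begin{equation}\label{eq:K}
K_J=A(Q)\,\EE e^{Y^J}=A(Q)\,e^{\E_Qk(\xi,\xi)}\prod_m\frac{e^{-\nu_m}}{\sqrt{1-2\nu_m}} .
\end{equation}
Jensen's inequality bounds $K_J$ from below.
\end{proof}

\subsection{Counting the switches}
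\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider the smooth stationary Gaussian process $X(t)=\la\bar\xi,e(\cdot-t)\ra$. When the translated noise $\xi(t+\cdot)$ belongs to $\CC$, denote its threshold by $s(t)$. We call $t$ a \emph{trigger} if
\[
\xi(t+\cdot)\in\CC,\qquad X'(t)=0,\qquad-n^{-2}<X(t)-s(t)\le\delta_1 .
\]
A trigger is \emph{ambiguous} if $X(t)-s(t)<n^{-2}$. Triggers form a stationary point process. Whether $t$ is a trigger depends only on the noises in $[t-T,t+T]$.

\step{Step 1 (Intensity)}
The variables $X(0)$ and $X'(0)$ are independent, with variances $1/n$ and $\|e'\|_2^2/n$. They are independent of $(\mathbf 1_\CC,s,\Pi\bar\xi)$. When $X(0)=u$ and $X'(0)=0$, we have $X''(0)=\la\Pi\bar\xi,e''\ra-u\|e'\|_2^2$. Rice's formula with marks~\cite[Chapter~6]{AW} states that the zeros of $X'$ at which the translated noise lies in a set $\mathcal B$ have intensity
\[
\mathrm p_{X'(0)}(0)\ \EE\big[|X''(0)|\mathbf 1_{\mathcal B}\,\big|\,X'(0)=0\big],
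\]
where $\mathrm p_{X'(0)}$ is the density of $X'(0)$. Both sides are finite measures in $\mathcal B$, so the formula extends from continuous marks to Borel sets. The intensity of triggers is thus
\[
\rho=\frac{n}{2\pi\|e'\|_2}\,\EE\Big[\mathbf 1_\CC\int_{s-n^{-2}}^{s+\delta_1}\big(u\|e'\|_2^2-\la\Pi\bar\xi,e''\ra\big)e^{-nu^2/2}\,du\Big]=(1+o(1))Z_{n,J}.
\]
By Proposition~\ref{prop:lap}, $\rho=(1+o(1))K_Je^{-nV_J}$. Ambiguous triggers have intensity $O(\rho/n)$. We take $J_0$ so large that $0<V_J\le V_\infty+c/4$. By Lemma~\ref{lem:reg}, a window is then irregular with probability $O(\rho e^{-cn/4})$.

\step{Step 2 (The first trigger)}
At a trigger $t$ we have $[\bar\xi-p(\cdot-t)]_{[t-T,t+T]}\lesssim\delta_1$. For small $\delta_1$, two triggers at distance less than $T/2$ must therefore be very close to each other. They then coincide, because $X''<0$ on a fixed neighborhood of a trigger.

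Suppose next that two distinct triggers lie in the middle half of a window. Test~\eqref{eq:reg} against a fixed compactly supported approximation of $p$, translated to each of them. This shows that $h$ has action at least $\frac32V_\infty$, so the window is not regular.

An interval of length $T^2$ thus contains $O(T)$ triggers, and more than one with probability $O(\rho e^{-cn/4})$. So it contains a trigger with probability $(1+o(1))\rho T^2$. Such intervals are independent when separated by gaps of length $2T$, and the gaps carry a vanishing fraction of the intensity. Hence the first positive trigger $t_c$ satisfies $\PP(\rho t_c>t)\to e^{-t}$, uniformly in $t$ and $J$.

\step{Step 3 (Triggers and switches)}
Fix $\Lambda>0$. With probability tending to one, the following hold:
\begin{itemize}
\item all windows meeting $[0,2\Lambda/\rho]$ are regular;
\item this interval contains no ambiguous trigger, and $t_c>4T^2$;
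\item $[\bar\xi]_{[0,3T^2]}\le c$.
\end{itemize}
We work on this event, so that~\eqref{eq:apriori} holds. Let $t_1$ be the first time at which the mean either lies in $B_+$ or has been outside $B_-$ for the last $T/8$ units of time. Then $3T^2\le t_1\le\tau$. We claim that
\begin{equation}\label{eq:claim}
t_1\le\Lambda/\rho\quad\Longrightarrow\quad t_c\le t_1+C .
\end{equation}

Use the decomposition~\eqref{eq:reg} on the window centered at $\lfloor t_1\rfloor$. In $[t_1-T^2,t_1-T]$ the mean makes at least $T/C$ visits to $B_-$ that are $T/8$ apart. After one of them, the action during the next $T/8$ units of time is $O(1/T)$. The mean therefore comes within $O(c+J^{-1/4})+o(1)$ of $P_-$.

Apply Lemma~\ref{lem:comp} between that moment and $t_1$. By (H2), the restriction of $h$ to this interval is close in $L^2$ to a translate of $p$. It uses almost all the action that~\eqref{eq:reg} allows. So, for $c$ small and $J,n$ large, $\|h-p(\cdot-t')\|_2\le\delta_2$ on the whole window, for some $t'\in[t_1-T^2-C,t_1+C]$.

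The function $t\mapsto\la p,e(\cdot-t)\ra$ has a non-degenerate critical point at $0$. Hence $X'$ has a zero $t''=t'+O(\delta_2)$. There we have $\xi(t''+\cdot)\in\CC$ and, by Lemma~\ref{lem:thr}, $|X(t'')-s(t'')|\le\delta_1$. By the definition of $t_1$, the mean visits $B_-$ during $[t''-T,t''-3T/4]$.

Suppose that $t''$ is not a trigger. Then Lemma~\ref{lem:dich} applies with $\Delta<0$. On $[t''-3T/4,t''+T]$, the mean avoids $B_+$ and leaves $B_-$ only within $O(\log n)$ of $t''$. It then stays in $B_-$ until the end of the window, since the forcing is small there. This contradicts the definition of $t_1$, and proves~\eqref{eq:claim}.

Conversely, suppose that $t_c\le\Lambda/\rho$. By~\eqref{eq:claim} we have $t_1\ge t_c-C$, so the mean visits $B_-$ during $[t_c-T,t_c-3T/4]$. Lemma~\ref{lem:dich} applies with $\Delta>0$ and gives $\tau\le t_c+T$. We have shown that
\[
|\tau\wedge(\Lambda/\rho)-t_c\wedge(\Lambda/\rho)|\le T
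\]
with probability tending to one, uniformly in $J$. Since $\rho T\to0$ and $\Lambda$ is arbitrary, the theorem follows from Steps 1 and 2.
\end{proof}

\section{Characterization of the constants}\label{sec:J}
\subsection{The large coupling limit}
\begin{proof}[Proof of Theorem~\ref{th:J}]
We treat the barrier first, and then the prefactor.

\step{Step 1 (Barrier)}
Let $\mu$ be $Q$ or $\gamma_*$. Put $v=z_\mu+\zeta^\circ-J^{-1}\NN(z_\mu+\zeta^\circ)$ and $\alpha=\E_\mu v$. By~\eqref{eq:N} and~\eqref{eq:thr},
\[
\alpha'+N(\alpha)+\KK\alpha+\mathcal R=\sigma(\Pi\bar\xi+s(\mu)e),\qquad\mathcal R=\tfrac12N''(\alpha)\E_\mu(v-\alpha)^2+\E_\mu(v-\alpha)^3 .
\]
As $J\to\infty$, we have $\bar\xi\to h_*$ in $L^2$ and $\alpha\to\alpha_*$ uniformly. Also $v-\alpha=\zeta^\circ+O(J^{-1})$ in every $L^q(\mu)$, uniformly in $t$. Under $\gamma_*$, the variable $J^{1/2}\zeta(t)$ is Gaussian with variance $\sigma^2/2$ and bounded mean. Under $Q$ its moments are bounded, and $Q\to\gamma_*$ in total variation by Pinsker's inequality. Hence, uniformly in $t$,
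\[
\mathcal R=\frac{\sigma^2}{4J}N''(\alpha_*)+o(J^{-1}).
\]
Subtract the equation that defines $s_\infty(\bar\xi)$. By~\eqref{eq:stab}, the two solutions differ by $O(J^{-1})$. Pairing the difference of the equations with $p$ gives
\[
\sigma s_*\big(s(\mu)-s_\infty(\bar\xi)\big)=\la p,\mathcal R\ra+o(J^{-1}).
\]
Thus $F(\mu)=\frac12s_\infty(\bar\xi)^2+V_1/J+o(J^{-1})$. Taking $\mu=\gamma_*$ gives the upper bound on $V_J$. Taking $\mu=Q$ gives the lower bound, since $H(Q|\gamma)\ge\frac12\|\bar\xi\|_2^2$ and $\Psi(\bar\xi)\ge V_\infty$.

\step{Step 2 (Prefactor)}
Fix $n$ and let $J\to\infty$. The ensemble $\mu_n$ is concentrated with probability tending to one, and its threshold converges to $s_\infty$. So $Z_{n,J}\to Z_{n,\infty}$. Since $V_J\to V_\infty$ and Proposition~\ref{prop:lap} is uniform in $J$, we may exchange the limits. This gives $K_J\to K_\infty$.

For $J=\infty$ we have $Q=\gamma_*$, and $k$ is the bilinear form $-\frac12(D^2\Psi(h_*)-1)$ evaluated on the centered noises. Therefore
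\[
K_\infty=\frac{\la p',e'\ra}{2\pi s_*\|e'\|_2}\,\det\big(D^2\Psi(h_*)\big)^{-1/2}.
\]
The map $k\mapsto\tilde k$ of~\eqref{eq:hess} goes from $\{e,e'\}^\perp$ onto $\{p,e'\}^\perp$, and has Jacobian $\|p\|_2/s_*$. The orthogonal projection from $\{p,e'\}^\perp$ onto $\{p,p'\}^\perp$ has Jacobian $\la p',e'\ra/(\|p'\|_2\|e'\|_2)$. It preserves the form $1+\HH$, because $p'$ lies in its kernel. Hence
\[
\det D^2\Psi(h_*)=\Big(\frac{\|p\|_2\,\la p',e'\ra}{s_*\|p'\|_2\|e'\|_2}\Big)^2\det\Big((1+\HH)\big|_{\{p,p'\}^\perp}\Big),
\]
which gives the stated formula.
\end{proof}

\subsection{Verification of the assumptions}
\begin{proof}[Proof of Proposition~\ref{prop:b}]
Assumption (H1) is clear for $b=0$, and it persists by hyperbolicity. Let $b=0$, let $U'=N$, and denote by $\alpha_-,\alpha_s$ the voltages of $P_-,P_s$. An escaping path crosses $\alpha_s$ or tends to it. The identity
\[
(\alpha'+N(\alpha))^2=(\alpha'-N(\alpha))^2+4\,(U(\alpha))'
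\]
shows that the only minimizer, up to translation, is given by $\alpha_*'=N(\alpha_*)$ and $\sigma p=2\alpha_*'$. For $h=L\varphi$, integration by parts gives $\la h,(1+\HH)h\ra=\|\varphi'-N'(\alpha_*)\varphi\|_2^2$. This vanishes only for $\varphi\in\R\alpha_*'$. So (H2) and (H3) hold, and
\[
V_1=\tfrac12\big(N'(\alpha_s)-N'(\alpha_-)\big)<0 .
\]

Now let $b>0$ be small, and keep the $p$, $e$ and tube of the case $b=0$. The operator $\KK$ is $O(b)$ in all our norms. The proofs of Lemmas~\ref{lem:thr} and~\ref{lem:conv}(i) therefore give a threshold $s_{\infty,b}$ and a function $\Psi_b$. This function is uniformly convex near $h_*$ and converges to $\Psi$ as $b\to0$. Threshold controls are escaping, and their trajectories tend to the saddle. In particular, $\limsup_{b\to0}V_\infty(b)\le V_\infty(0)$.

Let $p_b$ be any minimizer. Apply Lemma~\ref{lem:comp} for $b=0$, treating $\KK\alpha$ as the perturbation. After translation, $p_b\to p$ in $L^2$ and $\la p_b,e'\ra=0$. The trajectory of $p_b$ follows $\alpha_*$ until a large time, after which the control is small.

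This trajectory cannot leave the tube. On one side it would converge to $P_-$, so $p_b$ would not be escaping. On the other side it would converge to $P_+$, and $(1-\eps)p_b$ would still be escaping for small $\eps$. Hence $p_b$ is a threshold control and $\Pi p_b$ minimizes $\Psi_b$. Strict convexity gives (H2). By the identity~\eqref{eq:hess} for $\Psi_b$, the second variation is positive definite on a hyperplane of $p_b^\perp$. This gives (H3).

Finally, the $p_b$ decay exponentially, uniformly in $b$, by the roughness of exponential dichotomies. So $p_b\to p$ in $L^1$, and $V_1$ is continuous at $b=0$.
\end{proof}

\section{Discussion}
Under assumptions on a single neuron, we have obtained the sharp rate at which a strongly coupled network leaves its clamped state. Strong coupling almost cancels the individual noises, but it leaves a voltage variance of about $\sigma^2/(2J)$. This variance shifts the barrier per neuron by $V_1/J$, and the shift is multiplied by $n$ in the exponent. For weak adaptation the shift is negative. At a fixed large coupling, a large network then loses its state exponentially faster than the averaged neuron predicts.

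Our results have several limitations. We have verified (H2) and (H3) only for small $b$. For other parameters they are conditions on a planar control problem, which would have to be checked separately. The constant $J_0$ is not explicit. The network starts at rest, and we prove convergence in law of the rescaled switching time, not convergence of its expectation.

Large coupling served to compare the network with one neuron and to obtain the convexity in Lemma~\ref{lem:conv}. At smaller coupling, a fraction of the cells might cross first and pull the others after them. It would be interesting to know whether the optimal law $Q$ bifurcates, and how the prefactor behaves at such a point. The reduction~\eqref{eq:z} does not use bistability. It may therefore also help to study the lifetime of a synchronized oscillation that coexists with a rest state.

\end{document}
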